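# Sharper Bi-criteria Approximation Algorithms for the Lower-Bounded k-Median and Its Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric lower-bounded $k$-median problem (LB $k$-median), at most $k$ facilities may be opened, and each open facility $i$ must serve at least $L_i$ clients. Han, Hao, Wu and Zhang showed how to serve $\alpha L_i$ clients at every open facility with approximation ratio $(2+\sqrt3+\epsilon)\frac{1+\alpha}{1-\alpha}$. We replace the facility-closing rule behind this bound and obtain two randomized algorithms for arbitrary lower bounds.

For $\alpha\in[1/3,1)$, the first serves at least $\alpha L_i$ clients and has expected ratio $2.75+\frac1{1-\alpha}$. For $\alpha\in[3/4,1)$, the second serves at least $\lfloor\alpha L_i\rfloor$ clients and has expected ratio $2.75+\frac1{2(1-\alpha)}$. At $\alpha=0.9$, the ratio falls from about $70.9$ to $12.75$ and $7.75$, respectively. Each bound is within an additive constant of the corresponding integrality gap of the natural linear program. We also treat smaller $\alpha$, and the versions with opening costs, a knapsack constraint or penalties.

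**Keywords:** $k$-median · Lower bounds · Bi-criteria approximation · Integrality gap

## 1 Introduction

The uncapacitated facility location problem (UFL) asks for a set of facilities that minimizes opening costs plus the distances from clients to open facilities. Throughout this paper, distances are metric. A $\lambda$-approximation algorithm runs in polynomial time and has cost, or expected cost if it is randomized, at most $\lambda$ times the optimum. Small constant ratios are known for the UFL [12, 14].

The lower-bounded facility location problem (LBFL) also requires each open facility $i$ to serve at least $L_i$ clients. Guha et al. [7] and Karger and Minkoff [13] gave bi-criteria algorithms for it. They raise the opening costs, solve a UFL instance, and close every facility with fewer than $\alpha L_i$ clients, losing a factor of $\frac{1+\alpha}{1-\alpha}$. This reduction is also the first stage of the algorithms that meet the lower bounds exactly. Their ratios are $448$ [17] and $82.6$ [1] for uniform lower bounds, and $4000$ [15] for arbitrary ones.

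In the $k$-median problem, a limit of $k$ open facilities replaces the opening costs. The $k$-facility location problem ($k$-FL) has both. The ratio for the $k$-median recently fell to $2+\epsilon$ [6] and then below $2$ [3, 4], and a preprint [16] announces the optimal ratio $1+2/e+\epsilon$. These results are stated without opening costs. For the $k$-FL, Zhang [18] obtained $2+\sqrt3+\epsilon$, and Charikar and Li [5] obtained $3.25$.

Han et al. [10] combined the reduction of [7, 13] with Zhang's algorithm, which gives the bi-criteria ratio $(2+\sqrt3+\epsilon)\frac{1+\alpha}{1-\alpha}$ for the LB $k$-median. Constant ratios without violation followed [2, 8, 9, 11], but the constants are large. For arbitrary lower bounds, the results of [2, 9] rest on the $4000$-approximation of [15]. The bi-criteria ratio can be reduced to $3.25+\frac{2\alpha}{1-\alpha}$ by using [5] and accounting separately for opening and connection costs, as is done for the LBFL in [1, 15]. We regard this combination as the bound to beat.

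In this paper, we improve the closing rule itself, which is the source of the term $\frac{2\alpha}{1-\alpha}$. Define
$$\psi(\alpha)=\min\Big\{\frac{2\alpha}{1-\alpha},\ \frac{1+\alpha}{2(1-\alpha)}\Big\},\qquad 
\varphi(\alpha)=\max\Big\{2\alpha,\ \frac{\alpha}{2(1-\alpha)}\Big\}.$$
For arbitrary lower bounds and $\alpha\in[0,1)$, we prove the following.

- Loads of at least $\alpha L_i$ can be achieved with expected ratio $3.25+\psi(\alpha)$. This improves on [10] for every $\alpha$. It improves on the combined bound for $\alpha>1/3$ and equals it otherwise.
- Loads of at least $\lfloor\alpha L_i\rfloor$ can be achieved with expected ratio $3.25+\varphi(\alpha)$. For $\alpha\ge3/4$, the term $\varphi(\alpha)$ is one quarter of the classical term, and it is optimal for the closing step.
- The first ratio is within an additive $4.75$ of the corresponding integrality gap for $\alpha>1/2$. The second is within an additive $2.75$ for $\alpha\ge3/4$.

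These remain bi-criteria results. They do not improve the $k$-median algorithms at $\alpha=0$, and the algorithms without violation are better when $\alpha$ is sufficiently close to $1$.

Our algorithms temporarily let a client belong to several facilities. Such solutions were introduced by Arutyunova and Schmidt [2] under the name of weak lower bounds. They also exchange clients between facilities to reduce sharing. Our new ingredient is a potential that puts a premium on shared clients. A closing facility hands its own clients to its neighbours, who can then give up shared ones. The neighbours thus help to pay for the closing, whereas the classical rule charges everything to the closed facility.

Section 2 gives the two algorithms and their analysis. Section 3 treats three generalizations. Section 4 compares the ratios and proves the lower bounds.

## 2 The Lower-Bounded k-Median Problem

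Subsection 2.1 gives the linear program and the rounding theorem that we use. Subsection 2.2 presents the main algorithm, and Subsection 2.3 refines it for loads $\lfloor\alpha L_i\rfloor$.

### 2.1 Preliminaries for the LB k-Median

An instance consists of facilities $\mathcal F$, a nonempty set of clients $\mathcal D$, a metric $c$ on $\mathcal F\cup\mathcal D$, an integer $k\ge1$, and integers $L_i\ge0$. Distinct points may be at distance zero. A solution $(S,\sigma)$ opens a set $S$ of at most $k$ facilities and connects each client $j$ to $\sigma(j)\in S$, at total cost $\sum_jc_{\sigma(j)j}$. It is feasible if the *load* $|\sigma^{-1}(i)|$ is at least $L_i$ for every $i\in S$.

We discard facilities with $L_i>|\mathcal D|$ and assume that some facility remains. The natural relaxation is
$$\begin{aligned}
\min\ &\textstyle\sum_{i\in\mathcal F}\sum_{j\in\mathcal D}c_{ij}x_{ij}&&&(1)\\
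\text{s.t. }&\textstyle\sum_{i\in\mathcal F}x_{ij}=1,&&\forall j\in\mathcal D,&(2)\\
&0\le x_{ij}\le y_i\le1,&&\forall i\in\mathcal F,\ j\in\mathcal D,&(3)\\
&\textstyle\sum_{j\in\mathcal D}x_{ij}\ge L_iy_i,&&\forall i\in\mathcal F,&(4)\\
&\textstyle\sum_{i\in\mathcal F}y_i\le k.&&&(5)
\end{aligned}$$
Its value $LP$ is at most the optimal cost $OPT$ of a feasible solution.

Let $\mathcal D_i$ be a set of $L_i$ clients nearest to $i$. For nonempty $S\subseteq\mathcal F$, write
$$W_i=\sum_{j\in\mathcal D_i}c_{ij},\qquad W(S)=\sum_{i\in S}W_i,\qquad C(S)=\sum_{j\in\mathcal D}\min_{i\in S}c_{ij}.$$

**Lemma 1 (Charikar and Li [5]).** *Given $(x,y)$ satisfying (2), (3) and (5), one can sample in polynomial time a nonempty set $S'$ of at most $k$ facilities such that $\Pr[i\in S']\le y_i$ for all $i$ and $\mathbb E[C(S')]\le3.25\sum_{i,j}c_{ij}x_{ij}$.*

### 2.2 Algorithm for the LB k-Median

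A *cover* consists of a set $S$ of open facilities and sets $B_i\subseteq\mathcal D$ for $i\in S$, such that $|B_i|\ge L_i$ and $\bigcup_{i\in S}B_i=\mathcal D$. The *users* of client $j$ form the set $U_j=\{i\in S:j\in B_i\}$. A client is *private* if it has one user, and *shared* otherwise. For a parameter $\kappa\ge1$, the potential of the cover is
$$\Phi=\sum_{j\text{ private}}\ \sum_{i\in U_j}c_{ij}\;+\;\kappa\sum_{j\text{ shared}}\ \sum_{i\in U_j}c_{ij}.$$
Any assignment of clients to their users, integral or fractional, costs at most $\Phi$.

We modify covers by one operation, defined for an open facility $v$ that has a shared client. For each shared $j\in B_v$, it takes an ordered list $I_{vj}$ of at most $|U_j|-2$ distinct users of $j$ other than $v$.

**Operation Close($v$).**

1. Process the shared clients $j\in B_v$ one at a time. First remove $j$ from $B_v$. Then, for each $i\in I_{vj}$ in order, as long as $v$ still has a private client $j'$, make an *exchange*: move $j'$ from $B_v$ to $B_i$, and remove $j$ from $B_i$.
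2. Move the remaining private clients of $v$ to the nearest other open facility, and remove $v$ from $S$.

An exchange preserves $|B_i|$, and every processed client keeps at least one user. The result is therefore a cover. The users of a shared client change only while that client is being processed.

**Algorithm 1**

**Step 1 Solve the relaxation.** Compute an optimal solution $(x,y)$ of (1)–(5).

**Step 2 Select at most $k$ facilities.** Sample $S'$ by Lemma 1, and set $S:=S'$.

**Step 3 Repair the loads.** If $\alpha<1/3$, use the classical rule of [7, 10, 13]. That is, keep all clients connected to their nearest open facilities, and close facilities $i$ of load below $\alpha L_i$ one at a time until none remains. Output the result.

If $\alpha\ge1/3$, set $\kappa:=\frac{1+\alpha}{2(1-\alpha)}=\psi(\alpha)\ge1$ and continue.

- **Step 3.1 Initialization.** Set $B_i:=\mathcal D_i$ for $i\in S$. Add each client outside $\bigcup_{i\in S}\mathcal D_i$ to the set of its nearest open facility.
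- **Step 3.2 Close facilities.** While some $v\in S$ has a shared client and Close($v$) would not increase $\Phi$, perform Close($v$). The list $I_{vj}$ is empty if $|U_j|=2$. Otherwise it consists of the user of smallest index other than $v$.
- **Step 3.3 Connect clients.** Connect each client to its nearest user, and output $(S,\sigma)$.

Our main result is the following.

**Theorem 1.** *For every $\alpha\in[0,1)$, Algorithm 1 runs in polynomial time, opens at most $k$ facilities, and gives every open facility $i$ load at least $\alpha L_i$. Its expected cost is at most $(3.25+\psi(\alpha))\,LP$. For $\alpha\ge1/3$, this ratio equals*
$$2.75+\frac1{1-\alpha}.$$

Step 3 only closes facilities, so the cardinality constraint holds and there are fewer than $k$ closings. The running time is therefore polynomial. The next three lemmas control the cost and the loads.

**Lemma 2.** *The set $S'$ satisfies $\mathbb E[C(S')]\le3.25\,LP$ and $\mathbb E[W(S')]\le LP$.*

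*Proof.* The first bound is Lemma 1. If $y_i>0$, the numbers $x_{ij}/y_i$ lie in $[0,1]$ and sum to at least $L_i$. Hence $\sum_jc_{ij}x_{ij}\ge W_iy_i$. Summing over $i$ gives $\mathbb E[W(S')]\le\sum_iW_iy_i\le LP$. ∎

Consider a cover and a facility $v$ with a shared client. Let $n_v$ be its number of private clients, and let $\ell_v$ be its distance to the nearest other open facility. By the triangle inequality,
$$\ell_v\le c_{vj}+c_{ij}\qquad\text{for all }j\in B_v\text{ and }i\in U_j\setminus\{v\}.\tag{6}$$

Let $j\in B_v$ be shared and let $0\le r\le|I_{vj}|$. If $r=|U_j|-2$, put $A_r=U_j$. Otherwise, let $A_r$ consist of $v$ and the first $r$ members of $I_{vj}$. Define
$$G_{vj}(r)=(\kappa-1)\sum_{i\in A_r}c_{ij}-(r-1)\,c_{vj}.\tag{7}$$
We call a number $q_{vj}$ *admissible* if

- (a) $G_{vj}(r)\ge0$ for all $0\le r\le|I_{vj}|$, and
- (b) $G_{vj}(|I_{vj}|)\ge(q_{vj}-|I_{vj}|)\,\ell_v$.

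The inequality in (a) always holds for $r\le1$.

**Lemma 3.** *Suppose that Close($v$) strictly increases $\Phi$, and that $q_{vj}$ is admissible for each shared $j\in B_v$. Then*
$$\sum_{j\in B_v\text{ shared}}q_{vj}<n_v .$$

*Proof.* Suppose $r$ exchanges are made while $j$ is processed. The term of $j$ in $\Phi$ falls by $\kappa c_{vj}$, and by $\kappa c_{ij}$ for each of the $r$ other facilities $i$ that give up $j$. If a single user $h$ remains, then $j$ becomes private and its term falls by a further $(\kappa-1)c_{hj}$. The exchange with $i$ raises the term of the moved private client by at most $c_{vi}\le c_{vj}+c_{ij}$. In total, processing $j$ lowers $\Phi$ by at least $G_{vj}(r)$.

Let $m=\sum_j|I_{vj}|$, where sums run over the shared clients of $v$. If $m\ge n_v$, all private clients of $v$ leave through exchanges. By (a), $\Phi$ then does not increase, contrary to the assumption.

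So $m<n_v$, and every list is used in full. Each of the other $n_v-m$ private clients is moved at an extra cost of at most $\ell_v$. By (b), the increase of $\Phi$ is at most
$$(n_v-m)\ell_v-\sum_jG_{vj}(|I_{vj}|)\le\Big(n_v-\sum_jq_{vj}\Big)\ell_v.$$
The increase is positive and $\ell_v\ge0$, which proves the lemma. ∎

**Lemma 4.** *Started from any nonempty $S'\subseteq\mathcal F$, Step 3 returns $S\subseteq S'$ and an assignment with loads at least $\alpha L_i$ and cost at most $C(S')+\psi(\alpha)W(S')$.*

*Proof.* First let $\alpha\ge1/3$. Since $\kappa\ge1$, the initial cover satisfies
$$\Phi\le\sum_{j\notin\bigcup_{i\in S'}\mathcal D_i}\ \min_{i\in S'}c_{ij}+\kappa W(S')\le C(S')+\kappa W(S').\tag{8}$$
The potential never increases, so the cost bound follows.

For the loads, we find admissible numbers in the final cover. Let $v$ be a user of a shared client $j$.

- Suppose $U_j=\{v,i\}$, and put $w=c_{vj}+c_{ij}$. Then $G_{vj}(0)=(\kappa-1)w+c_{vj}$, and $w\ge\ell_v$ by (6). Thus $q_{vj}=\kappa-1+c_{vj}/w$ is admissible. If $w=0$, then $\ell_v=0$, and we read $c_{vj}/w$ as $1/2$.
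- Suppose $|U_j|\ge3$ and $I_{vj}=(i)$. Then $G_{vj}(1)\ge(\kappa-1)(c_{vj}+c_{ij})\ge(\kappa-1)\ell_v$. Thus $q_{vj}=\kappa$ is admissible.

All these numbers are nonnegative. If Step 3.3 connects $j$ to a user other than $v$, that user is no farther from $j$ than $v$ is. In that case $q_{vj}\ge\kappa-\frac12$.

A facility without shared clients keeps its whole set and meets its lower bound. Suppose $v$ has shared clients and loses $e_v$ of them in Step 3.3. Since Step 3.2 has stopped, Lemma 3 gives
$$\Big(\kappa-\frac12\Big)e_v<n_v\le|B_v|-e_v.$$
As $\kappa+\frac12=\frac1{1-\alpha}$, we have $e_v<(1-\alpha)|B_v|$. The load of $v$ is therefore
$$|B_v|-e_v>\alpha|B_v|\ge\alpha L_v.\tag{9}$$

For $\alpha<1/3$, we recall the argument of [7, 13]. If $v$ has load below $\alpha L_v$, more than $(1-\alpha)L_v$ clients of $\mathcal D_v$ are connected elsewhere. One of them, $j$, has $c_{vj}\le W_v/((1-\alpha)L_v)$. The facility serving $j$ is within $2c_{vj}$ of $v$. Closing $v$ thus adds at most $\alpha L_v\cdot2c_{vj}\le\frac{2\alpha}{1-\alpha}W_v=\psi(\alpha)W_v$ to the cost. Summing over the closed facilities finishes the proof. ∎

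Theorem 1 follows by taking expectations in Lemma 4 and applying Lemma 2.

The strict inequality in (9) has a further consequence. Suppose all lower bounds are at most an integer $L\ge2$, and take $\alpha=1-1/L$. Every load in (9) then exceeds $L_v-1$. So Algorithm 1 violates no lower bound and has expected ratio $L+2.75$.

### 2.3 Algorithm for Rounded Lower Bounds

Algorithm 1 gives each shared client entirely to one user. Dividing it among the users saves about another factor of two when $\alpha$ is near $1$, at the price of rounding $\alpha L_i$ down.

This requires longer lists. Number the users of a shared client $j$ as $v_1,\dots,v_t$, so that the distances $d_h=c_{v_hj}$ satisfy $d_1\ge\dots\ge d_t$. Break ties by index. Table 1 gives the lists, and its last two columns are used in the analysis.

**Table 1.** Lists and admissible numbers for $\kappa\ge3/2$. In row 1, $0/0$ is read as $1/2$.

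| Row | $t$ | User $v$ | List $I_{vj}$ | $q_{vj}$ | $2\kappa-q_{vj}$ |
|---|---|---|---|---|---|
| 1 | $2$ | $v_h$ | empty | $\kappa-1+\frac{d_h}{d_1+d_2}$ | $\kappa+1-\frac{d_h}{d_1+d_2}$ |
| 2 | $\ge3$ | $v_1$ | $(v_2)$ | $\kappa$ | $\kappa$ |
| 3 | $3$ | $v_2,v_3$ | $(v_1)$ | $\frac{3\kappa}2-\frac12$ | $\frac\kappa2+\frac12$ |
| 4 | $\ge4$ | $v_2,v_3$ | the other two of $v_1,v_2,v_3$ | $\frac{3\kappa}2-\frac14$ | $\frac\kappa2+\frac14$ |
| 5 | $4$ | $v_4$ | $(v_1,v_2)$ | $2\kappa-\frac12$ | $\frac12$ |
| 6 | $\ge5$ | $v_h$, $h\ge4$ | $(v_1,v_2,v_3)$ | $2\kappa$ | $0$ |

**Algorithm 2**

**Steps 1 and 2** are those of Algorithm 1.

**Step 3 Repair the loads.** Put $u_i:=\lfloor\alpha L_i\rfloor$.

- **Step 3.1 Initialization.** If $\alpha\ge3/4$, set $\kappa:=\frac{\alpha}{2(1-\alpha)}\ge\frac32$. Otherwise set $\kappa:=3/2$, temporarily replace each client by three co-located copies, and use the lower bounds $4u_i$. Build the initial cover as in Algorithm 1.
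- **Step 3.2 Close facilities.** Run Step 3.2 of Algorithm 1 with the lists of Table 1. Let $S$ be the resulting open set.
- **Step 3.3 Connect clients.** By minimum-cost flow, find a cheapest assignment $\sigma$ of the original clients to $S$ in which each $i\in S$ has load at least $u_i$. Output $(S,\sigma)$.

**Theorem 2.** *For every $\alpha\in[0,1)$, Algorithm 2 runs in polynomial time, opens at most $k$ facilities, and gives every open facility $i$ load at least $\lfloor\alpha L_i\rfloor$. Its expected cost is at most $(3.25+\varphi(\alpha))\,LP$. For $\alpha\ge3/4$, this ratio equals*
$$2.75+\frac1{2(1-\alpha)}.$$

The proof needs two more lemmas.

**Lemma 5.** *For $\kappa\ge3/2$, the numbers $q_{vj}$ in Table 1 are admissible. For each shared client $j$, the numbers $2\kappa-q_{vj}$ with $v\in U_j$ are nonnegative and sum to at most $2\kappa+1$.*

*Proof.* Every list has length at most $t-2$. Rows 1 and 2 were checked in the proof of Lemma 4. Put $w=d_1+d_2+d_3$. For $v\in\{v_2,v_3\}$, the ordering and (6) give $\ell_v\le d_2+d_3\le\frac23w$ and $c_{vj}\le\frac12w$.

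*Row 3.* Here $A_1=U_j$, so $G_{vj}(1)=(\kappa-1)w\ge\frac32(\kappa-1)\ell_v=(q_{vj}-1)\ell_v$.

*Row 4.* We have
$$G_{vj}(2)\ge(\kappa-1)w-c_{vj}\ge\big(\kappa-\tfrac32\big)w\ge\tfrac32\big(\kappa-\tfrac32\big)\ell_v=(q_{vj}-2)\ell_v\ge0.$$

*Row 5.* Put $w'=w+d_4$. Then $d_4\le w'/4$ and $\ell_v\le d_3+d_4\le w'/2$. Since $A_2=U_j$,
$$G_{vj}(2)=(\kappa-1)w'-d_4\ge\big(\kappa-\tfrac54\big)w'\ge\big(2\kappa-\tfrac52\big)\ell_v=(q_{vj}-2)\ell_v\ge0.$$

*Row 6.* We have $G_{vj}(2)\ge3(\kappa-1)d_h-d_h\ge0$. Moreover,
$$\begin{aligned}G_{vj}(3)&\ge(\kappa-1)(d_h+3d_3)-2d_h\\&=(2\kappa-3)(d_h+d_3)+\kappa(d_3-d_h)\ \ge\ (2\kappa-3)\ell_v\ \ge\ 0.\end{aligned}$$

This proves (a) and (b) in every row. The last column, summed over the users, equals $2\kappa+1$ for $t=2,3,4$ and $2\kappa+\frac12$ for $t\ge5$. ∎

**Lemma 6.** *Started from any nonempty $S'\subseteq\mathcal F$, Step 3 of Algorithm 2 returns $S\subseteq S'$ and an assignment with loads at least $\lfloor\alpha L_i\rfloor$ and cost at most $C(S')+\varphi(\alpha)W(S')$.*

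*Proof.* The numbers $u_i$ are integers. By integrality of minimum-cost flows, it suffices to exhibit a fractional assignment with the stated loads and cost.

In the final cover, connect each private client to its user. Give each user $v$ of a shared client $j$ the fraction $(2\kappa-q_{vj})/(2\kappa+1)$ of $j$, and give any remainder to an arbitrary user. Lemma 5 shows that this is possible. The cost is at most $\Phi$, and hence at most the bound (8) for the instance used in Step 3.1.

If $v$ has $s_v\ge1$ shared clients, Lemma 3 shows that its fractional load is at least
$$n_v+\frac{2\kappa s_v-\sum_jq_{vj}}{2\kappa+1}>n_v+\frac{2\kappa s_v-n_v}{2\kappa+1}=\frac{2\kappa}{2\kappa+1}|B_v|.$$
A facility without shared clients has load $|B_v|$.

For $\alpha\ge3/4$, we have $\frac{2\kappa}{2\kappa+1}=\alpha$ and $\kappa=\varphi(\alpha)$, and we are done.

For $\alpha<3/4$, we have $4u_i\le4\alpha L_i\le3L_i$. The $3L_i$ copies nearest to $i$ have total distance $3W_i$, so the nearest $4u_i$ copies have total distance at most $4\alpha W_i$. The fractional assignment of the copies therefore costs at most $3C(S')+\frac32\cdot4\alpha W(S')$. Its loads are at least $\frac34\cdot4u_i=3u_i$. Averaging the three copies of each client gives loads at least $u_i$ and cost at most $C(S')+2\alpha W(S')$. ∎

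Lemmas 2 and 6 together prove Theorem 2.

The rounding loses nothing when every $\alpha L_i$ is an integer. It also costs little when the lower bounds are large. If all $L_i\ge L$ and $\alpha+1/L<1$, running Algorithm 2 with parameter $\alpha+1/L$ gives loads at least $\alpha L_i$.

## 3 Generalizations of the Lower-Bounded k-Median Problem

Lemmas 4 and 6 accept any initial set and never open a facility. They can therefore be combined with other ways of choosing $S'$. We use the observation of [7, 13] that a feasible solution with open set $S^*$ and connection cost $C^*$ satisfies
$$W(S^*)\le C^*,\tag{10}$$
because each $i\in S^*$ serves at least $L_i$ clients.

### 3.1 The Lower-Bounded k-Facility Location Problem

In the LB $k$-FL, the objective includes opening costs $f_i\ge0$.

**Algorithm 3.** Add $\sum_if_iy_i$ to the objective (1), and run Algorithm 1.

**Theorem 3.** *For $\alpha\in[0,1)$, Algorithm 3 gives loads at least $\alpha L_i$ and has expected ratio $3.25+\psi(\alpha)$ for the LB $k$-FL. For the LBFL, the same loads can be achieved deterministically with ratio $2+\psi(\alpha)$. For loads at least $\lfloor\alpha L_i\rfloor$, both ratios can be achieved with $\varphi$ in place of $\psi$.*

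*Proof.* By Lemma 1, the expected opening cost of $S'$ is at most $\sum_if_iy_i$, and closing facilities cannot raise it. As in Lemmas 2 and 4, the expected connection cost is at most $(3.25+\psi(\alpha))\sum_{i,j}c_{ij}x_{ij}$.

For the LBFL, we use the greedy UFL algorithm of Jain et al. [12]. Its total cost is at most $F+2C$ whenever some solution has opening cost $F$ and connection cost $C$. Run it with opening costs $f_i+\psi(\alpha)W_i$, and then apply Lemma 4. By (10), the cost is at most $\sum_{i\in S^*}f_i+(2+\psi(\alpha))C^*$.

For rounded loads, use $\varphi$ and Lemma 6 instead. ∎

### 3.2 The Lower-Bounded Knapsack Median Problem

Here facilities have nonnegative weights, and a budget on the total open weight replaces the cardinality constraint. The knapsack FL is the corresponding problem with opening costs and without lower bounds.

**Algorithm 4.** Run an $\eta$-approximation algorithm for the knapsack FL with opening costs $\psi(\alpha)W_i$. Apply Step 3 of Algorithm 1 to its open set $S'$.

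**Theorem 4.** *For $\alpha\in[0,1)$, Algorithm 4 respects the budget, gives loads at least $\alpha L_i$, and has ratio $(1+\psi(\alpha))\eta$. Loads at least $\lfloor\alpha L_i\rfloor$ can be achieved with ratio $(1+\varphi(\alpha))\eta$.*

*Proof.* By (10), $C(S')+\psi(\alpha)W(S')\le\eta(1+\psi(\alpha))\,OPT$. Lemma 4 gives the cost and the loads, and $S\subseteq S'$ gives the budget. The second claim follows in the same way from Lemma 6. ∎

The ratio in [10] is $\frac{1+\alpha}{1-\alpha}\eta$, which is larger than $(1+\psi(\alpha))\eta$ for $\alpha>1/3$. The same proof applies to any $\rho$-approximation for the $k$-FL. With Zhang's algorithm [18], it gives deterministic ratios $(1+\psi(\alpha))\rho$ and $(1+\varphi(\alpha))\rho$ for the two load guarantees in the LB $k$-median, where $\rho=2+\sqrt3+\epsilon$.

### 3.3 The Prize-Collecting Lower-Bounded k-Median Problem

Now client $j$ may stay unconnected at a penalty $p_j\ge0$. Put $\bar\alpha=\max\{\alpha,1/3\}$ and $\kappa=\psi(\bar\alpha)$.

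**Algorithm 5.** Run a $\theta$-approximation algorithm for the prize-collecting $k$-FL with opening costs $\kappa W_i$. Let $S'$ be its open set and $P'$ its set of penalized clients. Penalize only $P=P'\setminus\bigcup_{i\in S'}\mathcal D_i$. If $S'\ne\emptyset$, apply Step 3 of Algorithm 1 with parameter $\bar\alpha$ to the clients $\mathcal D\setminus P$.

**Theorem 5.** *For $\alpha\in[0,1)$, Algorithm 5 opens at most $k$ facilities, gives loads at least $\alpha L_i$, and has ratio $\max\big\{2,\frac{3-\alpha}{2(1-\alpha)}\big\}\,\theta$.*

*Proof.* By (10), the solution $(S',P')$ costs at most $\theta(1+\kappa)\,OPT$, including the opening cost $\kappa W(S')$. Every client of $\mathcal D\setminus P$ outside $\bigcup_{i\in S'}\mathcal D_i$ is connected in that solution, and $P\subseteq P'$. By the first inequality in (8), the initial potential plus the penalties of $P$ is thus at most $\theta(1+\kappa)\,OPT$.

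The final connection cost is at most the initial potential, and Lemma 4 gives the loads. Finally, $1+\kappa=\max\{2,\frac{3-\alpha}{2(1-\alpha)}\}$. ∎

This is below the ratio $\frac{2\theta}{1-\alpha}$ of [10] for every $\alpha>0$.

## 4 Performance Evaluation of the Algorithms

Table 2 compares the guarantees for the LB $k$-median.

**Table 2.** Approximation ratios, omitting $\epsilon$. The last column is for loads $\lfloor\alpha L_i\rfloor$, and the others are for loads $\alpha L_i$.

| $\alpha$ | Han et al. [10] | Classical rule with [5] | Theorem 1 | Theorem 2 |
|---|---|---|---|---|
| 0.5 | 11.20 | 5.25 | 4.75 | 4.25 |
| 0.75 | 26.12 | 9.25 | 6.75 | 4.75 |
| 0.8 | 33.59 | 11.25 | 7.75 | 5.25 |
| 0.9 | 70.91 | 21.25 | 12.75 | 7.75 |
| 0.95 | 145.55 | 41.25 | 22.75 | 12.75 |
| 0.99 | 742.68 | 201.25 | 102.75 | 52.75 |

A better $k$-FL algorithm alone would not give these bounds. Even with no loss on opening costs and a factor of $1+2/e$ on connection costs, the classical analysis yields $1+2/e+\frac{2\alpha}{1-\alpha}$. This exceeds the ratio of Theorem 1 for every $\alpha\ge0.67$.

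It remains to ask how much of the dependence on $\alpha$ is necessary. Let $\Gamma(\alpha)$ be the supremum, over all instances, of the cost of a cheapest solution with loads at least $\alpha L_i$, divided by $LP$. Define $\Gamma'(\alpha)$ in the same way for loads at least $\lfloor\alpha L_i\rfloor$. The lower bounds below use the familiar two-location instances (see, for example, [2, Fig. 1]).

**Theorem 6.** *For $1/2<\alpha<1$,*
$$\frac1{1-\alpha}-2\le\Gamma(\alpha)\le\frac1{1-\alpha}+2.75.$$
*For $3/4\le\alpha<1$,*
$$\frac1{2(1-\alpha)}\le\Gamma'(\alpha)\le\frac1{2(1-\alpha)}+2.75,$$
*and no procedure satisfies Lemma 6 with a coefficient of $W(S')$ smaller than $\varphi(\alpha)$.*

*Proof.* The upper bounds are Theorems 1 and 2. For the lower bounds, take $k=2$ and two facilities at distance $1$, each with lower bound $L$.

For $\Gamma$, let $L=\lceil\frac1{1-\alpha}\rceil-1\ge2$. Place $L$ clients at the first facility and $L-1$ at the second. Since $\alpha L>L-1$, only one facility can be opened, so every solution costs at least $L-1\ge\frac1{1-\alpha}-2$.

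In the relaxation, set $y_1=1-1/L$ and $y_2=1$. Send a $1/L$ fraction of each client at the first facility to the second, and connect everything else locally. This satisfies (2)–(5) and costs $1$.

For $\Gamma'$, place $n=\lfloor\alpha L\rfloor-1$ clients at each facility, with $L$ large enough that $\beta=n/L\ge1/2$. Again only one facility can be opened, at cost $n$.

In the relaxation, set $y_1=y_2=\beta$. Connect a $\beta$ fraction of each client locally, and send the rest to the other facility. Each facility receives $n=L\beta$, so this is feasible, and it costs $2n(1-\beta)$. The ratio $\frac1{2(1-\beta)}$ tends to $\frac1{2(1-\alpha)}$ as $L\to\infty$.

In this last instance, $S'=\mathcal F$ has $C(S')=0$ and $W(S')=2(L-n)$. Any valid coefficient in Lemma 6 is therefore at least $\frac{n}{2(L-n)}$, which tends to $\frac{\alpha}{2(1-\alpha)}=\varphi(\alpha)$. ∎

Theorem 6 limits only those analyses that compare the cost with the relaxation (1)–(5), or with $C(S')$ and $W(S')$. It is not a hardness result.
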